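# Coverage error bounds for the conditional weights of misspecified neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A misspecified neural network has two natural target parameters: the weights that are best for the input distribution, and the weights that are best for the observed inputs. Franke and Neumann showed that bootstrap methods are consistent for both. We ask how accurate any method can be for the second, conditional target. We consider a fixed, smooth and identifiable network, $N$ inputs in $[0,1]^p$ with an unknown density bounded above and below, an $s$-Hölder regression function, and noise with moments of all orders. Confidence intervals that contain the trained weight and have length of order $N^{-1/2}$ have worst-case coverage error at least $N^{-\kappa-o(1)}$. Here $\kappa=\min\{4s,2s+2\}/p$ if the noise is independent of the input, and $\kappa=2s/p$ if it may depend on the input. For known $s$ and every $\gamma>0$, we construct randomized intervals of the usual asymptotic length with error $O(N^{-\min\{\kappa,1\}+\gamma})$. Both exponents are therefore exact whenever they are at most one.

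## 1 Introduction

A feedforward network of fixed size is a nonlinear regression model, and usually a wrong one. White (1989) proved that the trained weights $\hat\vartheta_N$ are nevertheless asymptotically normal around the weights $\vartheta_0$ that best approximate the regression function $m$. Franke and Neumann (1998) split the error at the weights $\vartheta_N$ that best approximate $m$ on the observed inputs. The part $\hat\vartheta_N-\vartheta_N$ is due to the noise, and the part $\vartheta_N-\vartheta_0$ to the sampling of the inputs. They showed that a residual bootstrap reproduces both parts for input-independent noise, and that a wild bootstrap does so in general. Abadie et al. (2014) later argued that $\vartheta_N$ is often the target of interest, and gave consistent standard errors for it.

One usually expects more than consistency from the bootstrap. It is second-order accurate in correctly specified nonlinear regression (Huet and Jolivet, 1989), and two-sided intervals in regular problems have coverage error of order $N^{-1}$ (Hall, 1992). Kline and Santos (2012) studied such refinements for $\vartheta_0$ in misspecified linear models. Hall and Jing (1995) and Calonico et al. (2022) studied worst-case coverage errors in other settings. We know of no corresponding results for $\vartheta_N$.

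Inference on $\vartheta_N$ has to separate noise from approximation error, so the closest earlier work concerns variance estimation. A rough mean can imitate noise (Wang et al., 2008), and close pairs of inputs help to tell the two apart (Robins et al., 2008; Shen et al., 2020). For constant conditional variance, a rough input density and $p>4s$, Aronow and Lopatto (2026) showed that the minimax exponent for estimating the variance is $4s/(p+4s)$ if $s\le1$, and $(2s+2)/(p+4)$ if $s>1$. Dobriban et al. (2026) also obtained the upper bound for $s>1$.

These rates do not determine the coverage error. A critical value can compensate for the randomness of a variance estimate. Moreover, the usual reduction of confidence statements to tests does not apply, because $\vartheta_N$ is random. We show that the optimal coverage exponent for input-independent noise is $\min\{4s,2s+2\}/p$, provided this number is at most one. It is strictly larger than the estimation exponents above. For input-dependent noise it is $2s/p$, under the same proviso. In particular, for rough $m$ no pilot estimate, studentization or bootstrap iteration can make intervals of the usual form second-order accurate.

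Section 2 treats the setting of the residual bootstrap and Section 3 that of the wild bootstrap. Section 4 contains two examples. All proofs are in Section 5.

## 2 Coverage accuracy for input-independent noise

Let $(X_t,Y_t)$, $t=1,\dots,N$, be independent and identically distributed, with $X_t\in[0,1]^p$ and
$$Y_t=m(X_t)+\varepsilon_t,\qquad \mathcal E\{\varepsilon_t\mid X_t\}=0,\qquad \mathcal E\{\varepsilon_t^2\mid X_t=x\}=\sigma^2(x).$$
We fit the network $f(x,\vartheta)=v_0+\sum_{k=1}^H v_k\psi((1,x')w_k)$, whose weight vector $\vartheta$ ranges over a compact set $\Theta_H$. Up to terms free of $\vartheta$, the three least squares criteria are
$$\hat D_N=\frac1N\sum_t\big[f(X_t,\cdot)^2-2Y_tf(X_t,\cdot)\big],\qquad D_N=\frac1N\sum_t\big[f(X_t,\cdot)^2-2m(X_t)f(X_t,\cdot)\big],\qquad D_0=\mathcal E D_N .$$
Write $T(D)$ for a measurably chosen minimizer of $D$ over $\Theta_H$. Then $\hat\vartheta_N=T(\hat D_N)$, $\vartheta_N=T(D_N)$ and $\vartheta_0=T(D_0)$. Gradients and Hessians refer to $\vartheta$. By Theorem 1 of Franke and Neumann (1998), $\sqrt N(\hat\vartheta_N-\vartheta_N)$ has asymptotic covariance matrix
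$$\Sigma_1=4A^{-1}\,\mathcal E\{\sigma^2(X_t)\nabla f(X_t,\vartheta_0)\nabla f(X_t,\vartheta_0)'\}\,A^{-1},\qquad A=\nabla^2D_0(\vartheta_0).$$

We assume throughout that the network is smooth and has one regular point.

**(B1)** $\psi$ is infinitely differentiable. There is an interior point $\vartheta_*$ of $\Theta_H$ such that no other point of $\Theta_H$ represents $f_*=f(\cdot,\vartheta_*)$ on $[0,1]^p$, and $J=\int_{[0,1]^p}\nabla f(x,\vartheta_*)\nabla f(x,\vartheta_*)'dx$ is positive definite.

The conditions on the data are essentially uniform versions of those of Franke and Neumann, together with a smoothness bound. Let $\|m\|_s$ be the Hölder norm which controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, for the exponent $s-\lceil s\rceil+1$, of the highest ones.

**(B2)** $X_t$ has a density $q$ with $1/\Lambda\le q\le\Lambda$, and $\|m\|_s\le\Lambda$.

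**(B3)** $\sigma^2$ is continuous, $1/\Lambda\le\sigma^2\le\Lambda$, and $\mathcal E\{|\varepsilon_t|^k\mid X_t\}\le C_k$ for all $k$.

**(B4)** The ball of radius $1/\Lambda$ around $\vartheta_0$ lies in $\Theta_H$. On $\Theta_H$ we have $D_0(\vartheta)-D_0(\vartheta_0)\ge|\vartheta-\vartheta_0|^2/\Lambda$. The eigenvalues of $\mathcal E\{\nabla f(X_t,\vartheta_0)\nabla f(X_t,\vartheta_0)'\}$ are at least $1/\Lambda$.

We fix constants so large that the law with $q\equiv1$, $m=f_*$ and standard normal noise satisfies these conditions with $\Lambda/4$ in place of $\Lambda$. This is possible by (B1). Let $\mathcal P_2$ be the class of laws satisfying (B2)–(B4), and let $\mathcal P_1$ be the subclass in which $\varepsilon_t$ is independent of $X_t$.

Fix a coordinate $j$ and a level $1-\alpha\in(0,1)$. The coverage error of a closed, possibly randomized interval $I_N$ is
$$\operatorname{err}(I_N,\mathcal P)=\sup_{P\in\mathcal P}\big|P(\vartheta_{N,j}\in I_N)-(1-\alpha)\big|.$$
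The probability is over inputs, noise and randomization. Overcoverage counts as an error, as usual in bootstrap theory.

Some restriction on $I_N$ is needed, since a random choice between the whole line and a point outside the parameter range has exact coverage. We call a sequence $I_N$ *regular* on $\mathcal P$ if
$$\inf_{P\in\mathcal P}P(\hat\vartheta_{N,j}\in I_N)\to1,\qquad \lim_{c\to\infty}\limsup_{N\to\infty}\sup_{P\in\mathcal P}P(\sqrt N\,|I_N|>c)=0 .$$
Symmetric and equal-tailed intervals built from any uniformly consistent estimate of the distribution of $\sqrt N(\hat\vartheta_N-\vartheta_N)$ are regular. Put
$$\kappa_1=\min\{4s,\,2s+2\}/p .$$

**Theorem 1:** *If $I_N$ is regular on $\mathcal P_1$, then for every $\gamma>0$ and all sufficiently large $N$,*
$$\operatorname{err}(I_N,\mathcal P_1)\ge N^{-\kappa_1-\gamma}.$$
*On the subclass with $q\equiv1$, the same statement holds with $4s/p$ in place of $\kappa_1$.*

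We now construct an interval that attains the bound. It uses a noisy variance estimate with very small bias, and removes the effect of the noise through the critical value.

*Variance estimates.* Fix a small $\gamma>0$. Divide $[0,1]^p$ into cells of side $h=1/\lfloor N^{(1-\gamma)/p}\rfloor$, and divide each cell into subcubes of side $h_1=h/\lfloor N^{(1-2\gamma)/p}\rfloor$. Split the sample into groups $0,1,2$ according to $t$ modulo 3. Let $\hat m_i$ be the cellwise least squares polynomial of degree $\lceil s\rceil-1$ fitted to group $i$.

In each cell, take the first observation $t$ of group 0, and the first observation $t'$ of group 1 in the same subcube. If both exist, call the cell *usable* and form
$$Y_t-Y_{t'}-\hat m_2(X_t)+\hat m_2(X_{t'}).\tag{1}$$
Corrected pair differences of this kind are due to Aronow and Lopatto (2026) and Dobriban et al. (2026). Expression (1) is a linear form in the outputs. Square it and divide by the sum of its squared coefficients. With $K=\lceil8/\gamma\rceil$, let $\hat\sigma_0^2,\dots,\hat\sigma_K^2$ be averages of these ratios over $K+1$ disjoint batches of $\lceil N^{\gamma/2}\rceil$ usable cells, taken in a fixed order.

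*Critical value.* Let $n=\lceil\log N\rceil$ and $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ and $\varphi$ denote the standard normal distribution function and density. Draw $U$ from a symmetric $C^\infty$ density supported in $[-1,1]$. With an independent standard normal $Z$, define
$$c_\pm=z\Big(1+\frac{U\pm1}{n}\Big),\qquad \Gamma_\pm(\rho)=P(\sqrt\rho\,|Z|\le c_\pm),\qquad \omega(\rho)=\frac{1-\alpha-\Gamma_-(\rho)}{\Gamma_+(\rho)-\Gamma_-(\rho)} .$$
If $\rho=\sigma^2/\hat\sigma_0^2$ were known, we would use $c_+$ with probability $\omega(\rho)$ and $c_-$ otherwise. We estimate this probability by
$$\hat\omega=\sum_{i=0}^K\frac{\omega^{(i)}(1)}{i!}\prod_{l=1}^i\Big(\frac{\hat\sigma_l^2}{\hat\sigma_0^2}-1\Big).\tag{2}$$
Let $\hat c=c_+$ with probability $\hat\omega$, truncated to $[0,1]$, and let $\hat c=c_-$ otherwise. This is a randomized relative of the series correction of Welch (1947), in the spirit of Keane and O'Brien (1994). Taylor polynomials in independent batches are a known device for bias reduction; see Koltchinskii and Li (2023).

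*The interval.* For $\varsigma\in\mathbb R^N$, a criterion $D$ and a matrix function $B$, set
$$B_\varsigma=\frac4N\sum_t\varsigma_t\nabla f(X_t,\cdot)\nabla f(X_t,\cdot)',\qquad V(D,B)=\big[(\nabla^2D)^{-1}B\,(\nabla^2D)^{-1}\big]_{jj}\Big|_{\vartheta=T(D)} .$$
With $\mathbf 1=(1,\dots,1)$, let $I_N^{(1)}$ have the endpoints
$$\hat\vartheta_{N,j}\pm\hat c\,\hat\sigma_0\sqrt{V(\hat D_N,B_{\mathbf 1})/N}.$$
Here and in Section 3, we report $\{\hat\vartheta_{N,j}\}$ whenever an ingredient is undefined.

**Theorem 2:** *There is a constant $c$, depending only on $s$ and $p$, such that for all sufficiently small $\gamma>0$,*
$$\operatorname{err}(I_N^{(1)},\mathcal P_1)=O\big(N^{-\min\{\kappa_1,1\}+c\gamma}\big).$$
*Moreover, $\sqrt N|I_N^{(1)}|-2z\sqrt{(\Sigma_1)_{jj}}\to0$ in probability, uniformly on $\mathcal P_1$.*

**Remark.** The laws used to prove Theorem 1 have Gaussian noise and satisfy $\|m-f_*\|_s\to0$ and $\sup|q-1|\to0$. The obstruction is thus present arbitrarily close to a correctly specified network.

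**Remark.** For $\kappa_1>1$, Theorem 2 stops at the classical order $N^{-1}$. We do not determine the optimal exponent in that range.

## 3 Coverage accuracy for input-dependent noise

If the variance depends on the input, a few close pairs no longer suffice. For $t$ in group $i$, put
$$\hat\varsigma_t=\prod_{l\in\{0,1,2\}\setminus\{i\}}\big(Y_t-\hat m_l(X_t)\big).$$
This is a doubly cross-fitted product of residuals as in Newey and Robins (2018). Let $I_N^{(2)}$ have the endpoints $\hat\vartheta_{N,j}\pm\hat c\sqrt{V(\hat D_N,B_{\hat\varsigma})/N}$, where now $\hat c=c_+$ with probability $\omega(1)$ and $\hat c=c_-$ otherwise. Put
$$\kappa_2=2s/p.$$

**Theorem 3:** *(a) If $I_N$ is regular on $\mathcal P_2$, then $\operatorname{err}(I_N,\mathcal P_2)\ge N^{-\kappa_2-\gamma}$ for every $\gamma>0$ and all sufficiently large $N$.*

*(b) Both assertions of Theorem 2 hold with $I_N^{(2)},\mathcal P_2,\kappa_2$ in place of $I_N^{(1)},\mathcal P_1,\kappa_1$.*

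**Remark.** There is no such barrier for $\vartheta_0$. With the critical value of this section, the ordinary sandwich interval for $\vartheta_{0,j}$ has coverage error $O(N^{-1+\gamma})$ for every $\gamma>0$ and every $s$. To see this, apply Lemma 4 below to the contributions of single observations, without conditioning on the inputs. The difficulty comes entirely from splitting $\hat\vartheta_N-\vartheta_0$ at $\vartheta_N$.

## 4 Two examples

First consider one hidden unit with the centered logistic function $\psi$, and let $f_*(x)=\psi(x_1)$. The components of $\nabla f(x,\vartheta_*)$ are $1$, $\psi(x_1)$, $\psi'(x_1)$ and $x_i\psi'(x_1)$, $i\le p$. They are linearly independent, as one sees by continuing a linear relation analytically and letting $x_1\to\pm\infty$. Hence (B1) holds if $\Theta_H$ is a small ball around $\vartheta_*$.

For Lipschitz $m$ and $p=4$, the optimal coverage exponent is $1$ for input-independent noise and $1/2$ for input-dependent noise. The first-order theory does not distinguish between these two settings.

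Now let $p=10$, for any network satisfying (B1). The table gives the exponents of $N^{-1}$. The last row is from Aronow and Lopatto (2026) and refers to their model.

| | $s=1$ | $s=2$ | $s=4$ |
|---|---|---|---|
| Coverage, input-independent noise | $2/5$ | $3/5$ | $1$ |
| Coverage, input-dependent noise | $1/5$ | $2/5$ | $4/5$ |
| Estimation of a constant variance | $2/7$ | $3/7$ | $1/2$ |

With ten inputs, input-dependent noise and two bounded derivatives of $m$, no regular interval reaches even the order $N^{-1/2}$.

## 5 Proofs

Constants $C$ and the symbols $O$ and $o$ may depend on all fixed quantities, including $\gamma$. A constant $c$ in an exponent depends at most on $s$ and $p$. An event is *negligible* if its probability is $O(N^{-k})$ for every $k$, uniformly over the laws considered.

Fix an integer $M\ge3$. Let $\mathcal H$ be a Sobolev Hilbert space on an open ball containing $\Theta_H$, of such high order that its norm $\|\cdot\|$ controls all derivatives up to order $M+4$. The norms of $f(x,\cdot)$, $f(x,\cdot)^2$ and the entries of $\nabla f(x,\cdot)\nabla f(x,\cdot)'$ are bounded in $x$. We repeatedly use the Marcinkiewicz–Zygmund inequality for independent centered variables in a Hilbert space:
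$$\Big\|\sum_i\Delta_i\Big\|_{L^k}\le C(k)\Big(\sum_i\|\Delta_i\|_{L^k}^2\Big)^{1/2},\qquad k\ge2.\tag{3}$$

**Lemma 1:** *Let $D_0$ lie in a bounded subset of $\mathcal H$ and satisfy the first two conditions of (B4). On a ball of fixed radius around $D_0$, every $D$ has a unique minimizer and satisfies these two conditions with $2\Lambda$. On this ball, $T$ has uniformly bounded Fréchet derivatives up to order $M+2$, and*
$$T'(D)\Delta=-\nabla^2D(T(D))^{-1}\nabla\Delta(T(D)).\tag{4}$$

**Proof:** The eigenvalues of $\nabla^2D_0(\vartheta_0)$ are at least $2/\Lambda$. If $\|D-D_0\|$ is small, those of $\nabla^2D$ are at least $1/\Lambda$ on a fixed ball around $\vartheta_0$. Quadratic growth of $D_0$ forces all minimizers of $D$ close to the center of this ball, and gives the growth condition outside it. Strong convexity gives uniqueness and the growth condition inside. The remaining claims follow from the implicit function theorem applied to $(D,\vartheta)\mapsto\nabla D(\vartheta)$. ■

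The next lemma is the main step of the lower bounds. We use the notation
$$D_*=\int\big[f(x,\cdot)^2-2f_*(x)f(x,\cdot)\big]dx,\qquad J^{jj}=[J^{-1}]_{jj},\qquad g(x)=\frac{[J^{-1}\nabla f(x,\vartheta_*)]_j}{\sqrt{J^{jj}}},$$
so that $\int g^2=1$. For a design $x=(x_1,\dots,x_N)$, put $e_t=g(x_t)/\sqrt N$ and $\mu_*=(f_*(x_t))_t$. For $\mu\in\mathbb R^N$, let $D_\mu$ be the criterion $D_N$ with $\mu_t$ in place of $m(x_t)$. Call $x$ *good* if
$$\|D_{\mu_*}-D_*\|+\big||e|^2-1\big|\le n^{-1/2}.$$
By (3), the other designs are negligible when $q=1+O(1/n)$.

Let $\pi(u)=\pi_1(u/n)/n$, where $\pi_1$ is a $C^\infty$ density with compact support in $(-1,1)$. For $\zeta,\varsigma\in\mathbb R^N$ with $|\zeta_t|\le1/n$ and $|\varsigma_t-1|\le1/n$, consider the experiment
$$u\sim\pi,\qquad \mu=\mu_*+\zeta+ue,\qquad Y=\mu+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,\operatorname{diag}\varsigma).$$
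Define
$$G_x(\zeta,\varsigma)=P\big(T_j(D_\mu)\in I_N\big),\qquad [L_-,L_+]=\sqrt{N/J^{jj}}\,(\hat\vartheta_{N,j}-I_N),\qquad \mathcal L_t=\tfrac12\partial_{\zeta_t}^2-\partial_{\varsigma_t}.$$
The operator $\mathcal L_t$ describes a transfer of variance from the $t$-th error to the $t$-th mean. This transfer leaves the distribution of $Y$ unchanged, but it changes the coverage.

**Lemma 2:** *The following statements hold uniformly in good $x$, in $\zeta$ and $\varsigma$, and in the interval $I_N$.*

*(a) Every partial derivative of $G_x$ of order at most $M$ is $O(1)$.*

*(b) $G_x=\mathcal E\{\Phi(L_+)-\Phi(L_-)\}+o(1)$.*

*(c) If $c_t\in[0,1]$ and $d=N^{-1}\sum_t(1-c_t)$, then*
$$\sum_tc_t\mathcal L_tG_x=\tfrac12\mathcal E\{L_+\varphi(L_+)-L_-\varphi(L_-)\}+O(\sqrt d)+o(1).$$

**Proof:** We may condition on the randomization of $I_N$. Let $\phi(y)$ be the density of $Y$ given $u$, and put
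$$S=\sqrt{N/J^{jj}}\,\big(T_j(D_\mu)-\vartheta_{*,j}\big).$$
Subscripts $t$ and $u$ on $S$ denote derivatives in $\zeta_t$ and $u$.

(i) The criterion $D_\mu$ is affine in $(\zeta,u)$, with $\|\partial_{\zeta_t}D_\mu\|=O(N^{-1})$ and $\|\partial_uD_\mu\|=O(N^{-1/2})$. Also $\|D_\mu-D_*\|=o(1)$ and $\nabla^2D_*(\vartheta_*)=2J$. Lemma 1 therefore gives
$$S_t=e_t+o(N^{-1/2}),\qquad S_u=1+o(1),\qquad \partial_u^i\partial_{\zeta_{t_1}}\cdots\partial_{\zeta_{t_k}}S=O(N^{1/2-i/2-k})\tag{5}$$
for $1\le i+k\le M+2$. Hence the equation $S=w$ has a solution $u=u(w,\zeta)$ with bounded partial derivatives.

After this substitution, $G_x$ is the integral of $\pi(u)\,\phi\,\partial_wu$ over a set of pairs $(w,y)$ that does not depend on $(\zeta,\varsigma)$. For fixed $w$, every partial derivative of $\mu$ in $\zeta$ has bounded Euclidean norm. Derivatives of $\phi$ of fixed order in bounded directions of the mean have bounded $L^1$ norm, whatever the dimension, and $\partial_{\varsigma_t}\phi=\frac12\partial_{\mu_t}^2\phi$. The derivatives of $\pi$ also have bounded $L^1$ norm. This proves (a).

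(ii) We return to the variable $u$. Since $\mathcal L_t\phi=0$, every smooth function $\Psi$ satisfies
$$\sum_tc_t\mathcal L_t[\Psi(S)\phi]=[a\Psi''(S)+b\Psi'(S)]\phi,$$
where
$$a=\tfrac12\sum_tc_tS_t^2,\qquad b=\sum_tc_t\big(S_t\varepsilon_t/\varsigma_t+\tfrac12S_{tt}\big),\qquad\varepsilon=y-\mu .$$
Put $\mathcal DF=\partial_u(F/S_u)$. Integration by parts, for fixed $y$, yields
$$\sum_tc_t\mathcal L_t\int\Psi(S)\phi\pi\,du=\int\Psi(S)\big[\mathcal D^2(a\phi\pi)-\mathcal D(b\phi\pi)\big]du.\tag{6}$$
After the substitution $w=S$, both sides integrate $\Psi(w)$ against continuous functions of compact support. Thus (6) also holds when $\Psi$ is the indicator of an interval, which may depend on $y$.

Let $W=\sum_te_t\varepsilon_t/\varsigma_t$ and $\iota=\sum_te_t^2/\varsigma_t=1+o(1)$. Then $W\sim\mathcal N(0,\iota)$, $\partial_u\phi=W\phi$ and $\partial_uW=-\iota$. By (5), $\sum_t(c_tS_t-e_t)^2=O(d)+o(1)$. Using (5) again, each of
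$$a-\tfrac12,\qquad b-W,\qquad \partial_ub+1$$
is $O(\sqrt d)+o(1)$ in $L^2(\phi\,dy)$. The first two $u$-derivatives of $a$ and $S_u$ are $O(N^{-1/2})$, and $\pi'$ and $\pi''$ are $O(1/n)$ in $L^1$. Up to an error $O(\sqrt d)+o(1)$ in $L^1(du\,dy)$, the bracket in (6) therefore equals
$$\tfrac12(W^2-1)\phi\pi-(W^2-1)\phi\pi .$$
Integration over $y$ gives
$$\sum_tc_t\mathcal L_tG_x=\tfrac12\mathcal E\big\{(1-W^2)\,1(T_j(D_\mu)\in I_N)\big\}+O(\sqrt d)+o(1).\tag{7}$$

(iii) By (3), $\|D_Y-D_\mu\|=O_P(N^{-1/2})$. Lemma 1 and (5) give
$$\sqrt{N/J^{jj}}\,\big(\hat\vartheta_{N,j}-T_j(D_\mu)\big)=\sum_tS_t\varepsilon_t+O_P(N^{-1/2})=W+o_P(1).$$
Write $\varepsilon=(W/\iota)e+\varepsilon^\perp$. Then $u$, $W$ and $\varepsilon^\perp$ are independent, and $Y$ is a function of $(u+W/\iota,\varepsilon^\perp)$. A shift by $w/\iota$ changes $\pi$ by $O(|w|/n)$ in $L^1$. Hence the law of $(W,Y)$ is within total variation distance $O(1/n)$ of the product of its marginals.

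Since $W$ has a bounded density, the coverage event differs from $\{L_-\le W\le L_+\}$ with probability $o(1)$. This proves (b). Together with (7) and $(w\varphi(w))'=(1-w^2)\varphi(w)$, it also proves (c). ■

To apply Lemma 2, we need smooth perturbations of $m$ that behave like independent perturbations of the values $m(X_t)$. The idea of producing them from cardinal polynomials and a rough input density is due to Aronow and Lopatto (2026). So is the reweighting of the prior by its total mass, which we use below. We give a self-contained version, and combine it with a Poisson superposition that accommodates Gaussian noise.

**Lemma 3:** *Fix $K\ge1$ and $\gamma>0$, and put $Q=[-1,1)^p$ and $\theta=p/(2+\gamma)$. Consider pairs $(a,\beta)$, where $a:Q\to[-n^{-2},n^{-2}]$ and $\beta$ is a polynomial of degree less than $K$ with coefficients in $[-1,1]$. For every $R\ge1$ there is a signed measure $\nu_0$ on such pairs, of total variation at most $Cn^{2K}R^{1+\gamma}$, such that*
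$$\int\prod_{i=1}^l(1+a(z_i))\,\beta(z_t)\beta(z_{t'})\,d\nu_0=\lambda_t(z)\,1(t=t')\tag{8}$$
*for all $l\le K$, all distinct $z_1,\dots,z_l\in Q$ and all $t,t'\le l$. Here $0\le\lambda_t\le1$, $\lambda_t=1$ if $l=1$, and*
$$1-\lambda_t(z)\le R^{-\theta}\prod_{i\ne t}C|z_t-z_i|^{-2\theta}.\tag{9}$$

**Proof:** (i) For $k\le K$ and $z\in Q^k$, write $d_{ti}=z_t-z_i$ and define
$$E_k(z;y,y')=\sum_{t=1}^k\int_{\Omega}\prod_{i\ne t}\Big[\langle y-z_i,d_{ti}\rangle\langle y'-z_i,d_{ti}\rangle\,\tau_ie^{-\tau_i|d_{ti}|^2}d\tau_i\Big],$$
where $\Omega=\{\tau\in(0,\infty)^{k-1}:\prod_i\max(1,\tau_i)\le R\}$ and $E_1=1$. This kernel is symmetric in $z_1,\dots,z_k$ and in $(y,y')$.

If $y$ and $y'$ are among the $z_i$, the $t$-th summand vanishes unless $y=y'=z_t$. In that case it equals
$$\lambda_t(z)=P\Big(\prod_{i\ne t}\max(1,\xi_i|d_{ti}|^{-2})\le R\Big),$$
where the $\xi_i$ are independent with density $\xi e^{-\xi}$. Markov's inequality for the power $\theta$ gives (9).

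(ii) For coordinates $v_r,v_{r'}$ of $v\in\mathbb R^p$, the function $v_rv_{r'}e^{-|v|^2}$ has an integrable Fourier transform. Insert its Fourier representation at $v=\sqrt{\tau_i}\,d_{ti}$, expand the scalar products, and separate real and imaginary parts. This represents $E_k$ as a signed mixture of functions
$$a_1(z_1)\cdots a_k(z_k)\,\beta_1(y)\beta_2(y'),$$
with $|a_i|\le1$ on $Q$ and monomials $\beta_1,\beta_2$ of degree less than $k$. The total variation of the mixture is at most
$$C\operatorname{vol}(\Omega)\le CR^{1+\gamma}\Big(\int_0^\infty\max(1,\tau)^{-1-\gamma}d\tau\Big)^{k-1}\le CR^{1+\gamma}.$$
By symmetry we may average over permutations of the $z_i$ and over the exchange of $y$ and $y'$. Polarization, with $\beta=(\beta_1\pm\beta_2)/2$, then gives a mixture of the functions
$$\beta(y)\beta(y')\,\frac1{k!}\sum_{\varpi}\prod_ia_{\varpi(i)}(z_i),$$
where $\varpi$ runs over the permutations of $\{1,\dots,k\}$.

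(iii) Consider the functional $P\mapsto\partial_1\cdots\partial_kP(-1,0,\dots,0)$ on polynomials $P(r_0,\dots,r_k)$ of degree at most $K$. By equivalence of norms and scaling, it is integration against a signed measure on $\{\sum_i|r_i|\le n^{-2}\}$ of total variation at most $Cn^{2K}$. Apply it to
$$P=\prod_{i\le l}(1+a(z_i)),\qquad a=r_0+r_1a_1+\dots+r_ka_k.$$
At $r_0=-1$ this polynomial is homogeneous of degree $l$. The result is therefore $\sum_\varpi\prod_ia_{\varpi(i)}(z_i)$ if $l=k$, and zero otherwise.

Combining this with (ii), we get a measure for which the left side of (8) equals $E_k(z;z_t,z_{t'})$ if $l=k$, and zero otherwise. Sum these measures over $k\le K$. ■

**Proof of Theorem 1 and of Theorem 3(a):** Fix $\gamma\in(0,1)$. We treat three cases:

| Case | Class | $h^p$ | $R$ | $\kappa$ |
|---|---|---|---|---|
| A | $\mathcal P_1$ | $N^{-1-\gamma}$ | $N^{1/\theta}$ | $(2s+2)/p$ |
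| B | $\mathcal P_2$ | $N^{-1-\gamma}$ | $1$ | $2s/p$ |
| C | $\mathcal P_1$ with $q\equiv1$ | $N^{-2-\gamma}$ | not used | $4s/p$ |

Since $\gamma$ is arbitrary, it suffices to bound the coverage error from below by a positive multiple of $N^{-\kappa-c\gamma}$ in each case. We may restrict attention to those $N$ for which $\operatorname{err}\le(1-\alpha)/4$. We begin with cases A and B. The integers $K$ and $M$ are chosen in step (ii).

(i) *The priors.* Let $\nu_1$ be a finitely supported signed measure on $[-1,1]$ with $\int r^id\nu_1=1(i=2)$ for $0\le i<M$. Let $\mathcal V$ be the total variation of $\nu_0\otimes\nu_1$, and put $\nu=\nu_0\otimes\nu_1/\mathcal V$. For $0\le\tau\le1$,
$$\nu^\tau=|\nu|+\tau\nu$$
is a probability distribution of *marks* $(a,\beta,r)$. Because $\nu_1$ has total mass zero, the distribution of $a$ does not depend on $\tau$. Set
$$\eta=h^s/n^2,\qquad\delta=\eta^2/\mathcal V.$$
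By (8) with $l=1$, $\mathcal V$ is bounded away from zero. By the bound in Lemma 3, $\delta\ge N^{-\kappa-c\gamma}$ for large $N$, whatever the fixed values of $K$ and $M$.

Choose $\chi\in C^\infty$, with support in $(-1,1)^p$, such that $\sum_{i\in\mathbb Z^p}\chi^2(\cdot-i)=1$. Independently for each cube $Q_i=h(i+Q)$ that meets $[0,1]^p$, draw $n_i\in\{0,\dots,n\}$ with $P(n_i=k)$ proportional to $1/k!$. Then draw $n_i$ independent marks from $\nu^\tau$. A mark at $i$ defines the functions
$$\bar a(x)=a(x/h-i)1_{Q_i}(x),\qquad \bar b(x)=\eta\,r\,(\chi\beta)(x/h-i).$$
With products and sums over all marks, and with an independent $u\sim\pi$, let
$$\tilde q=\prod(1+\bar a),\qquad q=\tilde q\Big/\!\int_{[0,1]^p}\tilde q,\qquad \zeta=\sum\bar b,\qquad m=f_*+\zeta+ug/\sqrt N .$$
The noise is Gaussian. Its variance is $\sigma^2=1-\tau\delta$ in case A, and $\sigma^2(x)=1-\sum\bar b^2(x)$ in case B.

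At most $2^pn$ marks act at any point. Thus $q=1+O(1/n)$, $\|m-f_*\|_s=O(1/n)$, $\sup|\zeta|\le1/n$ and $1-1/n\le\sigma^2\le1$ for large $N$. By Lemma 1 and the choice of $\Lambda$, all these laws belong to the class in the table.

(ii) *Average coverage.* Let $\mathcal X$ be the set of good designs with distinct points and at most $K$ points in each cube. Under each of our laws, its complement has probability at most a negligible term plus
$$Ch^{-p}(CNh^p)^{K+1}.$$
Choose $K$ so large that this is $o(\delta)$, and $M$ so large that $N\eta^M=o(\delta)$.

For a configuration of marks, put
$$F=\int_{\mathcal X}\prod_t\tilde q(x_t)\;G_x\big((\zeta(x_t))_t,(\sigma^2(x_t))_t\big)\,dx,\qquad \mathcal Z=\Big(\int\tilde q\Big)^N .$$
Then $F/\mathcal Z$ is the probability, averaged over $u$, that $X\in\mathcal X$ and $\vartheta_{N,j}\in I_N$. The expectation $\mathcal E_\tau\mathcal Z$ over the marks does not depend on $\tau$. The function $\mathcal C(\tau)=\mathcal E_\tau F/\mathcal E_\tau\mathcal Z$ is a weighted average of $F/\mathcal Z$, so
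$$|\mathcal C(1)-\mathcal C(0)|\le2\operatorname{err}+o(\delta).\tag{10}$$

Let $\tilde P_\tau$ and $\tilde{\mathcal E}_\tau$ refer to the following experiment: draw the marks from their law reweighted by $\mathcal Z$, then draw $u$ and the data. Deleting all marks at $i$ changes $\mathcal Z$ by a factor of at most $e^{CNh^p}\le2$. Hence
$$\tilde P_\tau(n_i=n)\le2/n!,\tag{11}$$
which is negligible.

(iii) *The derivative.* Since $kP(n_i=k)=P(n_i=k-1)$ for $1\le k\le n$, differentiation of the product measures gives
$$\frac d{d\tau}\mathcal E_\tau F=\sum_i\mathcal E_\tau\Big\{1(n_i<n)\int F^{+i}\,d\nu\Big\}+\mathcal E_\tau\,\partial_\tau F.\tag{12}$$
Here $F^{+i}$ is $F$ with one further mark at $i$, and the integral is over this mark. The last term accounts for the dependence of $\sigma^2$ on $\tau$ in case A.

Fix $x\in\mathcal X$, and write $z_t=x_t/h-i$ for the points in $Q_i$. The new mark multiplies the integrand of $F$ by $\prod(1+a(z_t))$, and adds $\eta r(\chi\beta)(z_t)$ to $\zeta_t$. In case B it also subtracts the square of this number from $\varsigma_t$.

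Expand $G_x$ in powers of $r$. At most $K$ observations are affected, so by Lemma 2(a) the remainder of order $M$ is $O(\eta^M)$. Integration against $\nu_1$ keeps only the coefficient of $r^2$. In case B this coefficient is
$$\eta^2\Big[\tfrac12\sum_{t,t'}(\chi\beta)(z_t)(\chi\beta)(z_{t'})\,\partial_{\zeta_t}\partial_{\zeta_{t'}}-\sum_t(\chi\beta)^2(z_t)\,\partial_{\varsigma_t}\Big]G_x .$$
By (8), integration over the new mark therefore replaces $G_x$ by
$$\delta\sum_{t:\,x_t\in Q_i}\chi^2(z_t)\lambda_t(z)\,\mathcal L_tG_x+O(\eta^M).$$
In case A the same holds with $\frac12\partial_{\zeta_t}^2$ in place of $\mathcal L_t$. Empty cubes contribute exactly zero, and there are at most $2^pN$ others.

Let $c_t\in[0,1]$ be the sum of $\chi^2(z_t)\lambda_t(z)$ over the cubes containing $x_t$. By (11), dropping the indicators in (12) costs $o(\delta)$. In case A, the operator $\partial_\tau$ replaces $G_x$ by $-\delta\sum_t\partial_{\varsigma_t}G_x$. We obtain, uniformly in $\tau$,
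$$\frac{\mathcal C'(\tau)}\delta=\tilde{\mathcal E}_\tau\Big\{1_{\mathcal X}\sum_tc_t\mathcal L_tG_X\Big\}-1(\text{case A})\,\tilde{\mathcal E}_\tau\Big\{1_{\mathcal X}\sum_t(1-c_t)\partial_{\varsigma_t}G_X\Big\}+o(1).\tag{13}$$

(iv) *Conclusion.* Given the marks, the inputs are independent with density at most 2. Since $2\theta<p$, the singularities in (9) are integrable. Also $\lambda_t=1$ for a point that is alone in its cube. Conditioning on $X_t$ thus gives
$$\tilde{\mathcal E}_\tau\{1_{\mathcal X}(1-c_t)\}\le R^{-\theta}\big[(1+Ch^p)^{N-1}-1\big]\le CR^{-\theta}N^{-\gamma}.$$
In case A we have $R^{-\theta}=1/N$, so the second term in (13) is $o(1)$ by Lemma 2(a). In both cases the number $d$ of Lemma 2(c) tends to zero in mean. Hence
$$\mathcal C'(\tau)/\delta=\tfrac12\tilde{\mathcal E}_\tau\{L_+\varphi(L_+)-L_-\varphi(L_-)\}+o(1).$$

The integrand is bounded. By regularity, $L_-\le0\le L_+$ with probability tending to one, and on this event the integrand is nonnegative. Regularity also provides a constant $c_0$ with $\tilde P_\tau(L_+-L_->c_0)\le(1-\alpha)/4$ for large $N$. If $L_-\le0\le L_+$ and $L_+-L_-\le c_0$, then
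$$L_+\varphi(L_+)-L_-\varphi(L_-)\ge\varphi(c_0)\big(\Phi(L_+)-\Phi(L_-)\big).$$
By Lemma 2(b), the mean of $\Phi(L_+)-\Phi(L_-)$ is at least $\frac34(1-\alpha)-o(1)$. Consequently,
$$\mathcal C'(\tau)\ge\delta\big[\varphi(c_0)(1-\alpha)/4-o(1)\big].$$
Integration over $\tau$ and comparison with (10) complete cases A and B.

(v) *Case C.* Proceed as in case A, but let $\nu_0$ be the point mass at $(a,\beta)=(0,1)$. Then $q\equiv1$, and $\delta$ is of order $h^{2s}/n^4$. Put $\lambda_t=1$ if $x_t$ is alone in the cube, and $\lambda_t=0$ otherwise.

The computation in (iii) is unchanged for cubes with at most one point. Every other cube contributes $O(\delta)$ by Lemma 2(a). The expected number of these cubes and the expectation of $\sum_t(1-c_t)$ are both $O(N^2h^p)=o(1)$. Thus (13) holds with a second term of order $o(1)$, and the rest of (iv) applies. ■

For the upper bounds we need an expansion of two-sided coverage probabilities. The smooth distribution of $c_\pm$ takes the place of Cramér's condition.

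**Lemma 4:** *Let $b\ge n^6$. Let $\Delta$ be a sum of at most $N$ independent centered elements $\Delta_i$ of a separable Hilbert space, independent of $U$, with $\|\Delta_i\|_{L^6}\le Cb/N$. Let $F$ be a measurable real function with $|F(0)|\le Cb/N$, whose first three derivatives are bounded by $C$ on a fixed ball around 0. Then, for an absolute constant $c$,*
$$P\big(\sqrt N|F(\Delta)|\le c_\pm\big)=\Gamma_\pm(\rho_N)+O(b^c/N),\qquad\rho_N=N\operatorname{var}(F'(0)\Delta).$$

**Proof:** The function $\Psi(y)=P(|y|\le c_\pm)$ is even, and its derivatives up to order 6 are $O(b)$. The probability in question is $\mathcal E\Psi(\sqrt NF(\Delta))$. Put
$$L=\sqrt NF'(0)\Delta,\qquad Q=\sqrt N\big(F(0)+\tfrac12F''(0)[\Delta,\Delta]\big).$$
By (3), $\|\Delta\|_{L^6}=O(bN^{-1/2})$. In particular, $\Delta$ leaves the ball with probability $O(b^2/N)$. Taylor expansion of $F$ and $\Psi$ gives
$$\mathcal E\Psi(\sqrt NF(\Delta))=\mathcal E\Psi(L)+\mathcal E\{\Psi'(L)Q\}+O(b^c/N).$$

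The function $\Delta\mapsto\Psi'(L)Q$ is odd, and its third derivative has norm at most $Cb^2N(1+N\|\Delta\|^2)$. Replace the $\Delta_i$ by $-\Delta_i$ one at a time. The first two moments agree, so each replacement changes the expectation by $O(b^cN^{-2})$. All replacements together reverse its sign. Hence $\mathcal E\{\Psi'(L)Q\}=O(b^c/N)$.

Next, replace the summands $l_i=\sqrt NF'(0)\Delta_i$ of $L$, one at a time, by centered normal variables with the same variances. Up to sign, step $i$ changes the expectation of $\Psi$ by
$$\tfrac16\,\mathcal El_i^3\;\mathcal E\Psi'''(L_i)+O(b^cN^{-2}),$$
where $L_i$ is the current sum without its $i$-th term. Since $\Psi'''$ is odd, the sign reversal argument gives $\mathcal E\Psi'''(L_i)=O(b^cN^{-1/2})$. Also $\mathcal El_i^3=O(b^3N^{-3/2})$. Summation over $i$ yields $\mathcal E\Psi(L)=\Gamma_\pm(\rho_N)+O(b^c/N)$. ■

**Proof of Theorem 2:**

(i) *The design.* By Bernstein's inequality and (B2), the following holds outside a negligible event. Every cell contains $O(N^\gamma)$ inputs, and for every cell and group the Gram matrix of the rescaled monomials has all eigenvalues of exact order $N^\gamma$.

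Given group 0, the subcubes containing the first group-0 point of each cell then have total probability of order $(h_1/h)^p\asymp N^{2\gamma-1}$. Outside a negligible event, they receive of the order of $N^{2\gamma}$ points of group 1. The number of usable cells is therefore at least of order $N^\gamma$, which suffices for all batches.

By (3), we may also assume that $\|D_N-D_0\|+\|B_{\mathbf 1}-\mathcal EB_{\mathbf 1}\|\le N^{-1/4}$. We condition on a design with all these properties. By Lemma 1 and (B4), on a fixed ball around $(D_N,B_{\mathbf 1})$ the function $V$ is bounded above and away from zero and has three bounded derivatives.

(ii) *Bias.* Write $\hat m_i(x)=\sum_t\ell_t(x)Y_t$. The weights reproduce polynomials of degree $\lceil s\rceil-1$. Within a cell, they satisfy
$$\sum_t|\ell_t(x)|\le C,\qquad\sum_t|\ell_t(x)-\ell_t(x')|\le C|x-x'|/h .$$
Put $s_1=\min(s,1)$. On a cell, the Taylor remainder of $m$ is $O(h^s)$, and its increments are $O(h^{s-s_1}|x-x'|^{s_1})$. Hence $\hat m_i$ has bias $O(h^s)$, and (1) has mean $O(h^{s-s_1}h_1^{s_1})$. It follows that
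$$\mathcal E\hat\sigma_l^2=\sigma^2+O(\beta_N),\qquad \beta_N=h^{2(s-s_1)}h_1^{2s_1}=O(N^{-\kappa_1+c\gamma}).\tag{14}$$
Take $\gamma$ so small that $\beta_N=o(N^{-\gamma/8})$. Different cells give independent ratios with bounded moments. By (3), outside a negligible event,
$$|\hat\sigma_l^2-\sigma^2|\le N^{-\gamma/8},\qquad l=0,\dots,K.\tag{15}$$

(iii) *The mixing probability.* On $[1/2,2]$, the function $n(\Gamma_+-\Gamma_-)$ is bounded away from zero. Its derivatives and those of $\Gamma_\pm$ are bounded uniformly in $N$. Thus $\omega^{(i)}=O(n)$ there. Moreover,
$$\Gamma_\pm(1)=1-\alpha\pm2z\varphi(z)/n+O(n^{-2}),$$
so $\omega(1)=\frac12+O(1/n)$. On the event (15), $\hat\omega$ therefore needs no truncation for large $N$.

Condition on batch 0, assume that it satisfies (15), and put $\rho=\sigma^2/\hat\sigma_0^2$. By (14), the factors in (2) are independent with means $\rho-1+O(\beta_N)$. Taylor's formula and $K\ge8/\gamma$ give
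$$\mathcal E\{\hat\omega\mid\text{batch }0\}=\omega(\rho)+O(n\beta_N+n/N),\qquad\mathcal E\{\hat\omega^2\mid\text{batch }0\}=O(n^2).\tag{16}$$

(iv) *Coverage.* Now condition on all errors in the cells of the $K+1$ batches. There are $O(N^{3\gamma/2})$ of them. Outside a negligible event, they are bounded by $N^{\gamma/2}$ and (15) holds. Split
$$\hat D_N-D_N=-\frac2N\sum_t\varepsilon_tf(X_t,\cdot)=\Delta^0+\Delta,$$
where $\Delta^0$ collects these errors. Then $\|\Delta^0\|=O(N^{2\gamma-1})$. Apply Lemma 4, with $b=N^{2\gamma}$, to
$$F(\Delta)=\frac{T_j(D_N+\Delta^0+\Delta)-T_j(D_N)}{\hat\sigma_0\,V(D_N+\Delta^0+\Delta,B_{\mathbf 1})^{1/2}} .$$
We have $F(0)=O(\|\Delta^0\|)$ and
$$F'(0)=\frac{T_j'(D_N)}{\hat\sigma_0V(D_N,B_{\mathbf 1})^{1/2}}+O(\|\Delta^0\|).$$
By (4), $\rho_N=\rho+O(N^{2\gamma-1})$. The conditional coverage probability is therefore
$$1-\alpha+\big(\hat\omega-\omega(\rho)\big)\big(\Gamma_+(\rho)-\Gamma_-(\rho)\big)+O(N^{-1+c\gamma}).$$
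Average over batches $1,\dots,K$ using (16). The second moment bound in (16) controls the contribution of the negligible events. Averaging over batch 0 and the design then gives
$$\operatorname{err}(I_N^{(1)},\mathcal P_1)=O(n\beta_N+N^{-1+c\gamma}),$$
which is the first assertion.

The assertion on the length follows from (15), from $\hat c\to z$, and from
$$V(\hat D_N,B_{\mathbf 1})=V(D_0,\mathcal EB_{\mathbf 1})+o_P(1)=(\Sigma_1)_{jj}/\sigma^2+o_P(1).\qquad■$$

**Proof of Theorem 3(b):** Condition on a design as in step (i) of the previous proof, and put $\varsigma_t=\sigma^2(X_t)$. The two fitted values in $\hat\varsigma_t$ are independent of each other and of $Y_t$, and each has bias $O(h^s)$. Thus $\mathcal E\hat\varsigma_t=\varsigma_t+O(h^{2s})$. The conditional mean $\bar B$ of $B_{\hat\varsigma}$ therefore satisfies $\|\bar B-B_\varsigma\|=O(h^{2s})$. Since $B_\varsigma\ge B_{\mathbf 1}/\Lambda$, the function $V$ is bounded away from zero near $(D_N,\bar B)$.

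The pair
$$\Delta=(\Delta^D,\Delta^B)=(\hat D_N-D_N,\;B_{\hat\varsigma}-\bar B)$$
is a sum of independent centered contributions of the cells, each with $L^6$ norm $O(N^{\gamma-1})$. Apply Lemma 4, with $b=N^\gamma$, to
$$F(\Delta)=\frac{T_j(D_N+\Delta^D)-T_j(D_N)}{V(D_N+\Delta^D,\bar B+\Delta^B)^{1/2}} .$$
Here $F(0)=0$, and (4) gives
$$\rho_N=V(D_N,B_\varsigma)/V(D_N,\bar B)=1+O(h^{2s}).$$
By the definition of $\omega(1)$, the coverage probability is $1-\alpha+O(h^{2s}+N^{-1+c\gamma})$, and $h^{2s}=O(N^{-\kappa_2(1-\gamma)})$. Finally, (3) shows that $V(\hat D_N,B_{\hat\varsigma})=(\Sigma_1)_{jj}+o_P(1)$ uniformly on $\mathcal P_2$, which gives the assertion on the length. ■
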